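# Dithered THORS: Optimal Cost Bounds with a Quarter of the Validation Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The THORS method of Tian and Zhang makes a scoring classifier cost-sensitive by taking an order statistic of the validation scores as its threshold. We improve their high-probability cost bound to one whose leading constant no procedure can beat. The bound is attained by running THORS with a randomly perturbed cost ratio. Let $a,b$ be the two error costs, $C^*$ the cost of the best threshold and $n$ the validation size. With probability $1-\delta$, the cost exceeds $C^*$ by at most $\sqrt{(a+b)C^*x/(2n)}+18(a+b)x/n$, where $x=\log(1/\delta)+O(\log\log(1/\delta))$. This holds for every $n$ and every score distribution. For procedures that return one threshold, the optimal leading term is exactly twice as large, and THORS attains it. In the limit of high confidence and accuracy, the perturbation therefore divides the required validation size by four. The same optimal constant is attained for every VC class.

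## 1 Introduction

A common way to respect unequal error costs is to keep a trained score and move its threshold. The threshold can be computed from the costs when the score is a calibrated probability (Elkan, 2001), or tuned on data (Sheng and Ling, 2006). Tong, Feng and Li (2018) use an order statistic to control the type I error. THORS (Tian and Zhang, 2018) selects the order statistic of least validation cost. The main result of that paper (Theorems 3 and 5 there) bounds the resulting cost with high probability for continuous scores, and is used to plan the validation size.

Other guarantees for this problem fall into two groups. *Uniform deviation bounds* apply the Dvoretzky–Kiefer–Wolfowitz inequality to each class (Massart, 1990; Reeve, 2024). Their constants are sharp for a distribution function, but not for the cost of a selected rule. *Excess risk bounds* compare the selected rule with the best in its class. For equal costs, Mathiasen, Qian and Zhivotovskiy (2026) obtain the optimal order
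$$\sqrt{C^*(d+\log(1/\delta))/n}+(d+\log(1/\delta))/n$$
for every class of VC dimension $d$, up to a large universal constant. Kontorovich and Pinelis (2019) give exact lower bounds for the expected excess risk.

These results do not determine the smallest cost that can be guaranteed with high confidence, or whether minimizing the validation cost achieves it. We settle both questions to first order, for all cost ratios. Our main result, Theorem 3, bounds the cost of a randomized variant of THORS. Theorem 5 shows that its leading constant is optimal, and that every single-threshold procedure loses a factor of two.

Several ideas are borrowed. Kitagawa, Lee and Qiu (2022) show that fractional rules help in a choice between two treatments when regret is penalized nonlinearly. Provost and Fawcett (2001) randomize among vertices of the ROC convex hull. Our criterion (1), and the use of its first-order condition, are modelled on Q-aggregation (Dai, Rigollet and Zhang, 2012). Lemma 1 is a Poisson analogue of the Wills functional inequality (Vitale, 1996). It is closely related to the transport inequalities of Samson (2007) and Gozlan, Herry and Peccati (2020), and we prove the form we need directly. The lower bounds use the classical two-point method (Devroye, Györfi and Lugosi, 1996).

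Section 2 describes the algorithm and Section 3 states its properties. Section 4 works out three comparisons, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The Dithered THORS Algorithm

We condition on the training set, so the scoring function is fixed. The validation set consists of $n$ independent copies $(T_i,Y_i)$ of a score $T\in\mathbb R$ and a label $Y\in\{0,1\}$. Their distribution is arbitrary and may have atoms.

### 2.1 Cost Matrix

A false negative costs $a$, a false positive costs $b$, and correct predictions are free. We assume $0<b\le a$ and put
$$\beta=b/a,\qquad \theta=b/(a+b),\qquad \pi_j=P(Y=j).$$
A *rule* $h:\mathbb R\to[0,1]$ gives the probability of predicting class 1. Its loss and its expected cost are
$$\ell_h=aY(1-h(T))+b(1-Y)h(T),\qquad C(h)=E\ell_h .$$
The expected cost on $n_{te}$ new instances is $n_{te}C(h)$. We write $\widehat C(h)$ for the validation average of $\ell_h$.

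A *threshold rule* is a nondecreasing rule with values in $\{0,1\}$. Let $C^*$ and $\widehat C^*$ be the minima of $C$ and $\widehat C$ over threshold rules. The two constant rules show that
$$C^*\le\min(a\pi_1,b\pi_0)\le ab/(a+b).$$

### 2.2 Thresholding on a Random Order Statistic

For a cut $c\in\{-\infty,T_1,\dots,T_n\}$, let $FN(c)$ and $FP(c)$ count the two kinds of validation error made by $1\{T>c\}$. THORS minimizes $FN(c)+\beta FP(c)$. We have added the cut $-\infty$ so that it attains $\widehat C^*$.

Given a width $\lambda>0$ and $v\in(0,1)$, let $c(v)$ be the largest minimizer of
$$FN(c)+\beta e^{\lambda(v-1/2)}FP(c).$$
The *dithered rule* uses the cut $c(v)$, with a fresh uniform $v$ for each new instance. As a rule, it is
$$\hat h_\lambda(t)=\int_0^1 1\{t>c(v)\}\,dv .$$

**Theorem 1.** *The cut $c(v)$ is nondecreasing in $v$. With $w_i=Y_i-\theta$, the rule $\hat h_\lambda$ maximizes*
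$$\Psi_\lambda(h)=\sum_{i=1}^n\int_0^{h(T_i)}w_i\,e^{\lambda w_i(1/2-v)}\,dv\tag{1}$$
*over all nondecreasing rules.*

The width can be chosen from the same validation set.

**Algorithm 1 (Dithered THORS).** *Input:* the validation set, the costs, and a confidence parameter $x\ge1$.

1. Run THORS and record $\widehat C^*$.
2. Set $k=4+\Big\lceil\sqrt{n\widehat C^*/(8(a+b)x)}\Big\rceil$.
3. Return $\hat h=\hat h_{1/k}$.

## 3 Properties

### 3.1 Theoretical Upper Bound

We begin with a fixed width.

**Theorem 2.** *Let $0<\lambda\le1/4$, $x>0$ and $m=n\lambda^2C^*/(a+b)$. With probability at least $1-15\max(1,\sqrt{m/2})\,e^{-x}$,*
$$C(\hat h_\lambda)-C^*\le(1+9\lambda)\Big[\frac{\lambda C^*}{8}+\frac{(a+b)x}{\lambda n}\Big].$$

Our main result concerns Algorithm 1, which uses no knowledge of the distribution.

**Theorem 3.** *For every $n\ge1$ and $x\ge1$, with probability at least $1-(60\sqrt x+2x+3)e^{-x}$, the output of Algorithm 1 satisfies*
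$$C(\hat h)\le C^*+\sqrt{\frac{(a+b)C^*x}{2n}}+\frac{18(a+b)x}{n},\tag{2}$$
$$C(\hat h)\le\widehat C(\hat h)+\sqrt{\frac{2aC^*x}{n}}+\frac{11(a+b)x}{n},\tag{3}$$
$$\sqrt{C^*}\le\sqrt{\widehat C^*}+\sqrt{2ax/n}.\tag{4}$$

The principal statement is (2). Inequality (3) is centred at the validation cost, like the bound of Tian and Zhang. By (4), both margins can be bounded from the data. The same method applies to the original algorithm.

**Theorem 4.** *Let $\hat h_0$ be the THORS rule and $x>0$. With probability at least $1-(2x+43)e^{-x}$, inequalities (3) and (4) hold with $\hat h_0$ in place of $\hat h$, and*
$$C(\hat h_0)\le C^*+\sqrt{\frac{2(a+b)C^*x}{n}}+\frac{18(a+b)x}{n}.\tag{5}$$

### 3.2 Time Complexity

Every $c(v)$ corresponds to a vertex of the lower convex hull of the points $(FP(c),FN(c))$. After the scores are sorted, one pass finds this hull and the range of $v$ belonging to each vertex. Algorithm 1 therefore takes time $O(n\log n)$, as THORS does.

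### 3.3 Lower Bounds and the Size of the Validation Set

A *procedure* maps the validation set to a rule. It may use randomness and may know all the parameters in the next theorem.

**Theorem 5.** *Let $0<r\le ab/(a+b)$ and $0<\delta\le1/4$. Put*
$$\zeta=\sqrt{2\log\frac1{2\delta}}-1,\qquad D=\frac{\zeta r}{\zeta+\sqrt{nr/(a+b)}} .$$

(a) *For every procedure there is a distribution with continuous scores and $C^*\le r$ under which $C-C^*\ge D/2$ with probability greater than $\delta$.*

(b) *If the procedure always returns a threshold rule, (a) holds with $D$ in place of $D/2$.*

(c) *Fix the costs, $r<ab/(a+b)$ and $t>0$, and let $\Phi$ be the standard normal distribution function. There is a sequence of distributions with continuous scores and $C^*=r$ for which*
$$\liminf_{n\to\infty}P\Big(C(\hat h_0)-C^*\ge t\sqrt{(a+b)r/n}\Big)\ge2(1-\Phi(t)).$$

Consider the least validation size that guarantees $P(C>C^*+\varepsilon)\le\delta$ for all distributions with $C^*\le r$. Call it $n_{\rm all}$ when all procedures are allowed, and $n_{\rm thr}$ when the output must be a threshold rule. Theorem 5 forces $D/2\le\varepsilon$ in the first case and $D\le\varepsilon$ in the second. Together with (2) and (5), this gives
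$$n_{\rm all}\sim\frac{(a+b)\,r\log(1/\delta)}{2\varepsilon^2},\qquad n_{\rm thr}\sim\frac{2(a+b)\,r\log(1/\delta)}{\varepsilon^2}\tag{6}$$
as $\delta\to0$ and $\varepsilon/r\to0$, uniformly in the costs.

Algorithm 1 attains the first size and THORS the second. The fresh draw of $v$ for each instance is essential: if $v$ is drawn only once, part (b) applies.

### 3.4 Arbitrary Classes of Classifiers

The constant in (2) can also be attained when more than a threshold is being selected, for example a base classifier as well. Let $\mathcal H$ be a countable class of $\{0,1\}$-valued classifiers on any feature space, with VC dimension $d\ge1$. Here $T$ denotes the feature vector, and $C^*=\inf_{\mathcal H}C$.

**Theorem 6.** *Let $r\ge C^*$, $x>0$ and $1/\lambda=4+\sqrt{nr/(8(a+b)x)}$. Let $p$ maximize $\Psi_\lambda$ over the convex hull of $\mathcal H$, with ties broken without regard to the order of the sample. Put*
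$$\tilde h=p+\tfrac\lambda2\,p(1-p)(p-\theta).$$
*There is a universal constant $c$ such that, with probability at least $1-2e^{-x}$,*
$$C(\tilde h)\le C^*+\sqrt{\frac{(a+b)rx}{2n}}+c(a+b)\Big(\sqrt{\frac dn}+\frac xn\Big).$$

*Suppose also that two members of $\mathcal H$ agree at one point and disagree at another. Then, for $r,\delta$ as in Theorem 5 and without the requirement of continuity, the lower bound $D/2$ holds for all procedures. The lower bound $D$ holds for all procedures that return a $\{0,1\}$-valued classifier.*

## 4 Case Studies

The comparisons in this section are analytic.

### 4.1 The Margin of Tian and Zhang

Theorem 5 of Tian and Zhang has margin $(a\pi_1+b\pi_0)\varepsilon$ per instance. Its failure probability is essentially $n_{te}(e^{-2n_0\varepsilon^2}+e^{-2n_1\varepsilon^2})$, where $n_j$ is the number of validation instances in class $j$. For failure probability $e^{-x}$, that margin is to leading order at least
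$$(a\pi_1+b\pi_0)\sqrt{\frac{x+\log n_{te}}{2n\pi_1}}\ \ge\ \sqrt{\frac{2ab\pi_0x}{n}}\ \ge\ \sqrt{\frac{2aC^*x}{n}} .$$
The last expression is the leading term of (3), and the leading term of (2) is smaller still. Our margins do not depend on $n_{te}$, and the gain is unbounded as $C^*/(b\pi_0)\to0$.

The proof of that theorem treats the selected ranks as fixed, although they depend on the data. Our proofs account for the selection and do not use it.

### 4.2 Fixed Confidence Levels

Suppose $C^*\le r<ab/(a+b)$ with $r$ known, and take $\lambda=\sqrt{8(a+b)x/(nr)}$. Let $n\to\infty$ and measure excess cost in units of $\sqrt{(a+b)r/n}$. For $x\ge1$, Theorem 2 guarantees the margin $\sqrt{x/2}$ at level $\delta=30\sqrt x\,e^{-x}$. By Theorem 5(c), THORS cannot guarantee less than $\Phi^{-1}(1-\delta/2)$.

| $\delta$ | $0.05$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| Dithered rule, upper bound | 1.92 | 2.13 | 2.40 | 3.06 |
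| THORS, lower bound | 1.96 | 2.58 | 3.29 | 4.89 |

So for large samples, no analysis of THORS can match the dithered rule, even at 95% confidence.

### 4.3 Equal Costs

Let $a=b=1$, and fix $r\in(0,1/2]$ and a class as in the second part of Theorem 6. Let $\delta\to0$ and $\log(1/\delta)/n\to0$. Over distributions with $C^*\le r$, the optimal excess error at confidence $1-\delta$ is
$$(1+o(1))\sqrt{r\log(1/\delta)/n}.$$
This identifies the constant in the confidence term of the rate of Mathiasen, Qian and Zhivotovskiy. Any learner that returns a deterministic classifier, including theirs, loses at least a factor of two.

## 5 Discussion

We have determined to first order the best high-confidence cost guarantee that a validation set can provide. THORS is optimal among single thresholds. Dithering its cost ratio halves the worst-case excess cost and is optimal among all procedures.

The sharpness concerns leading terms. The factor four in (6) is approached slowly, as the table shows. The constant 18 is not optimized: the last term of (2) is below the square-root term only when $nC^*>648(a+b)x$. Theorem 6 has the optimal constant when $d$ is small compared with $rx/(a+b)$, and does not improve the known dependence on $d$. The optimal margin at a fixed $\delta$ remains open, as does the multiclass case.

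## Appendix: Proofs

By scaling we assume $a+b=1$. Then $\theta=b$, $w=Y-b$ and $\ell_h=aY-wh$. We write $P$ for the law of one observation, and $\mu g$ or $\mu(g)$ for $\int g\,d\mu$.

Let $h^*$ be an optimal threshold rule, except in the proof of Theorem 6. For a rule $h$, put
$$\xi=w(2h^*-1),\qquad q=|h-h^*|,\qquad \Delta(h)=C(h)-C(h^*).$$
Then $|\xi|\le1$, $\ell_{h^*}=\xi_-:=\max(-\xi,0)$ and $\ell_h-\ell_{h^*}=\xi q$. In particular $\Delta(h)=P(\xi q)$.

### Proof of Theorem 1

A cut $c<c(v)$ is no better than $c(v)$ at $v$, and $FP(c)\ge FP(c(v))$. It therefore remains no better when $v$ increases. This proves monotonicity. It follows that $1\{\hat h_\lambda(T_i)>v\}=1\{T_i>c(v)\}$ for all $i$ and all but finitely many $v$.

Now write
$$\Psi_\lambda(h)=\int_0^1\sum_iw_ie^{\lambda w_i(1/2-v)}1\{h(T_i)>v\}\,dv .$$
At level $v$, a positive instance has weight $ae^{\lambda a(1/2-v)}$ and a negative instance has weight $-be^{\lambda b(v-1/2)}$. The ratio of the second magnitude to the first is $\beta e^{\lambda(v-1/2)}$. Hence $1\{T>c(v)\}$ maximizes the integrand among threshold rules, for every $v$. ∎

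### Proof of Theorem 2

We first prove four lemmas. Define $\tau(u)=u$ for $u\le0$ and $\tau(u)=e^u-1$ for $u\ge0$.

**Lemma 1.** *Let $N$ be a Poisson process with finite intensity $\nu$. For countably many constants $\phi_j$ and uniformly bounded functions $u_j$,*
$$\log E\sup_j\exp\{\phi_j+Nu_j-\nu(e^{u_j}-1)\}\le E\sup_j\{\phi_j+(N-\nu)\tau(u_j)\}.$$

*Proof.* By monotone convergence we may assume the family is finite. The function $\kappa(u)=e^u-1-\tau(u)$ is nonincreasing, and $\tau'\ge1$. For point configurations $\omega,\omega'$ and $s\in[0,1]$, let
$$H_s(\omega,\omega')=\max_j\{\phi_j+\omega u_j+(\omega'-\nu)\tau(u_j)-s\,\nu\kappa(u_j)\}.$$
Take independent Poisson processes $N_s$ and $N'_{1-s}$ with intensities $s\nu$ and $(1-s)\nu$. Let $E'$ integrate over the second, and put
$$G=E'H_s(N_s,N'_{1-s}),\qquad \Gamma(s)=Ee^G.$$
The claim is that $\Gamma(1)\le\Gamma(0)$.

Let $A(t)$ and $A'(t)$ be the changes in $H_s$ when a point $t$ is added to $\omega$ and to $\omega'$, respectively. They are bounded, and $H_s$ is convex and piecewise linear in $s$ with bounded slopes. So $\Gamma$ is Lipschitz. The Poisson differentiation formula
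$$\frac d{ds}Ef(N_s)=\int E[f(N_s+\delta_t)-f(N_s)]\,\nu(dt)$$
gives its right derivative as
$$E\Big[e^G\int\big\{e^{E'A(t)}-1-E'A'(t)-E'\kappa(u_J(t))\big\}\,\nu(dt)\Big].$$
Here $J$ is a maximizing index that attains the right derivative of $H_s$.

Clearly $A(t)\ge u_J(t)$. Take an index $j$ that is maximizing after $t$ is added to $\omega$, and let $\gamma\ge0$ be its deficit before the addition. Then $A(t)=u_j(t)-\gamma$, so
$$A'(t)\ge\tau(A(t)+\gamma)-\gamma\ge\tau(A(t)).$$
Consequently
$$e^{A(t)}-1-A'(t)\le\kappa(A(t))\le\kappa(u_J(t)).$$
Since $e^{E'A}\le E'e^A$, the right derivative of $\Gamma$ is nonpositive. ∎

From now on, extend the validation sample to an infinite i.i.d. sequence $Z_1,Z_2,\dots$. Let $M$ be an independent Poisson variable of mean $n$, and put $N=\sum_{i\le M}\delta_{Z_i}$. This is a Poisson process of intensity $nP$. Since $n$ is a median of $M$, we have $P(M\le n)\ge1/2$.

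**Lemma 2.** *Attach a constant $\phi(h)$ and a function $u_h$ to each rule in a class. Assume that the $u_h$ are uniformly bounded and that the suprema in Lemma 1 can be taken over a countable subclass. Let $\hat h$ be a member of the class that depends symmetrically on $Z_1,\dots,Z_n$ and satisfies $\sum_{i\le n}u_{\hat h}(Z_i)\ge0$. Put $F(h)=\phi(h)-nP(e^{u_h}-1)$. Then*
$$\log Ee^{F(\hat h)}\le\log2+E\sup_h\{\phi(h)+(N-nP)\tau(u_h)\}.$$

*Proof.* Condition on the unordered sample and on $M\le n$ taking a given value. Then $Nu_{\hat h}$ has mean $(M/n)\sum_{i\le n}u_{\hat h}(Z_i)\ge0$. Jensen's inequality gives
$$Ee^{F(\hat h)+Nu_{\hat h}}\ge\tfrac12Ee^{F(\hat h)}.$$
Now apply Lemma 1. ∎

**Lemma 3.** *For $|z|\le1/4$ and $q\in[0,1]$, the function $u=-zq\,e^{z(q-1/2)}$ satisfies*
$$e^u-1\le-zq+\tfrac12z^2q(1-q)+0.6|z|^3q,\qquad|\partial_q\tau(u)|\le|z|e^{3|z|/2}.$$

*Proof.* Put $\eta=z(q-1/2)$, so that $|\eta|\le|z|/2\le1/8$. Note that
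$$-zq(1+\eta)+\tfrac12z^2q^2=-zq+\tfrac12z^2q(1-q),$$
that $e^{2\eta}\le1+2.4\eta_+$, and that $\partial_qu=-z(1+zq)e^\eta$.

Let $z\ge0$. Then $u\le0$, so $e^u-1\le u+u^2/2$. Also $u\le-zq(1+\eta)$ and $u^2\le z^2q^2(1+1.2z)$. This gives the first claim. The second follows from $1+zq\le e^z$.

Let $z<0$. The function $qe^\eta$ increases in $q$ and is at most 1 at $q=1$. Hence $0\le u\le|z|$, and $e^u-1\le u+u^2/2+u^3/5$. Using $e^\eta\le1+\eta+\eta^2$ and $q(1/2-q)\le1/16$, we get
$$u\le-zq(1+\eta)+0.25|z|^3q,\qquad \frac{u^2}2\le\frac{z^2q^2}2+0.075|z|^3q,\qquad\frac{u^3}5\le0.23|z|^3q .$$
Adding these proves the first claim. Finally, $|\partial_q\tau(u)|=|\partial_qu|\,e^u\le|z|e^{|z|/2}e^{|z|}$. ∎

We next remove atoms. If $R$ is the distribution function of $T$, draw $U$ uniformly from $[R(T-),R(T)]$, independently of $Y$ given $T$. Then $U$ is uniform on $[0,1]$, and $T$ is almost surely a nondecreasing function of $U$.

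The cost of $1\{U>t\}$ is continuous in $t$ and affine across each atom of $T$. Its minimum is therefore attained by a threshold rule in $T$, say $h^*=1\{U>t^*\}$. We regard all rules as nondecreasing functions of $U$. Step functions with rational jump points and values form the countable subclass required in Lemma 2.

For an interval $I$ of values of $U$, put
$$V(I)=P(\xi^21_I),\qquad \Delta(I)=P(\xi1_I).$$
Let $\chi=1+5\lambda$.

**Lemma 4.** *Let $0<\lambda\le1/4$, $0<\sigma\le1$ and $|j|\le\lambda|\xi|e^{3\lambda/2}$. As $I$ ranges over the intervals growing from a fixed point in one direction,*
$$\sup_I\big\{(N-nP)(j1_I)-\tfrac12\sigma n\lambda^2V(I)\big\}$$
*is stochastically dominated by an exponential variable of mean $\chi/\sigma$.*

*Proof.* By convexity and evaluation at the endpoints, $e^{3\lambda}+\lambda e^{3\lambda/2}/3\le\chi$ on $[0,1/4]$. Put $\rho=\sigma/\chi$. The inequality $e^y-1-y\le y^2/(2-2|y|/3)$ then gives
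$$e^{\rho j}-1-\rho j\le\tfrac12\rho\sigma\lambda^2\xi^2.$$
So the exponential of $\rho$ times the expression in braces is a supermartingale starting at 1. Ville's maximal inequality finishes the proof. ∎

We now prove the theorem in four steps.

*Step 1: variance and cost.* Consider intervals $I$ with one endpoint at $t^*$. Optimality of $t^*$ gives $\Delta(I)\ge0$. Checking both labels shows that
$$\xi^2=\xi_-+g\xi,$$
with $g=a$ to the right of $t^*$ and $g=b$ to the left. Let $C_{\rm side}$ be the integral of $\xi_-$ over one side of $t^*$. The two values add up to $C^*$. For $I$ on a given side,
$$V(I)\le C_{\rm side}+\Delta(I),\qquad V(\text{whole side})\ge C_{\rm side}.\tag{A.1}$$
Integrating over the level sets of a nondecreasing $h$ also gives $P(\xi^2q)\le C^*+\Delta(h)$.

*Step 2: the first-order condition.* Take
$$u_h=-\lambda\xi q\,e^{\lambda\xi(q-1/2)},\qquad\phi(h)=\tfrac12n\lambda^2P\big[\xi^2q(1-q)-2\xi q\big].\tag{A.2}$$
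The derivative of $\Psi_\lambda$ at $h$ in the direction $h^*-h$ equals $-\lambda^{-1}\sum_{i\le n}u_h(Z_i)$. By Theorem 1 it is nonpositive at $\hat h_\lambda$, so Lemma 2 applies. Lemma 3 with $z=\lambda\xi$ and Step 1 give
$$F(h)\ge n\lambda(1-\lambda)\Delta(h)-0.6n\lambda^3(C^*+\Delta(h))\ge n\lambda(1-1.15\lambda)\Delta(h)-0.6\lambda m.\tag{A.3}$$

*Step 3: one level at a time.* For $v\in(0,1)$, let $I_v$ be the interval on which $1\{h>v\}\ne h^*$. Put $q_v=v$ to the left of $t^*$ and $q_v=1-v$ to the right. Let $j_v$ be $\partial_q\tau(u_h)$ evaluated at $q=q_v$. It does not depend on $h$, and by Lemma 3 it satisfies the hypothesis of Lemma 4. The fundamental theorem of calculus in $q$ yields
$$\phi(h)+(N-nP)\tau(u_h)=\int_0^1X_v(I_v)\,dv,$$
where
$$X_v(I)=\tfrac12n\lambda^2B_v(I)+(N-nP)(j_v1_I),\qquad B_v(I)=(1-2q_v)V(I)-2\Delta(I).$$

Fix $v\ne1/2$ and put
$$s=|1-2v|,\qquad s_0=\min(1,\sqrt{2/m}),\qquad\sigma=\max(s,s_0).$$
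Call side 1 the side on which $1-2q_v=s$. This is the left side if $v<1/2$ and the right side otherwise. Call the other side 2, and let $C_1,C_2$ be the corresponding values of $C_{\rm side}$.

By (A.1) and continuity, side 1 contains an interval $J$ with one endpoint at $t^*$ and $V(J)=C_1$. If $I\supset J$, then (A.1) gives
$$B_v(I)\le sV(I)-2(V(I)-C_1)\le sC_1-V(I\triangle J).$$
For every other $I$,
$$B_v(I)\le sC_1+(\sigma-s)C^*-\sigma V(I\triangle J).$$
For $I\subset J$, this follows from $B_v(I)\le sV(I)$ and $V(I\triangle J)=C_1-V(I)\le C^*$. For $I$ on side 2, (A.1) gives $B_v(I)\le(\sigma-s)C_2-\sigma V(I)$, and $V(I\triangle J)=C_1+V(I)$.

Moreover,
$$j_v1_I=j_v1_J+\tilde j\,1_{I\triangle J},$$
where $\tilde j=-j_v$ on $J$ and $\tilde j=j_v$ elsewhere. The term $(N-nP)(j_v1_J)$ has mean zero. The sets $I\triangle J$ are intervals growing from the outer endpoint of $J$, and the processes in the two directions are independent.

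Apply Lemma 4 with parameter 1 in the outward direction and $\sigma$ in the other. The maximum of independent exponential variables of means $\chi$ and $\chi/\sigma$ has mean
$$\chi\Big(1+\frac1\sigma-\frac1{1+\sigma}\Big)\le\chi\Big(\frac1\sigma+\frac12\Big).$$
Therefore
$$E\sup_IX_v(I)\le\tfrac12n\lambda^2\big[sC_1+(\sigma-s)C^*\big]+\chi\Big(\frac1\sigma+\frac12\Big).$$

*Step 4: integration.* Each side is side 1 for half of the levels, so $\int_0^1sC_1\,dv=C^*/4$. Also
$$\int_0^1(\sigma-s)\,dv=\frac{s_0^2}2,\qquad\int_0^1\frac{dv}\sigma=1+\log\frac1{s_0},\qquad\frac{ms_0^2}4\le\frac12 .$$
Lemma 2 now gives
$$\log Ee^{F(\hat h_\lambda)}\le\frac m8+\chi\log K,\qquad K=\frac{2e^2}{s_0}\le15\max(1,\sqrt{m/2}).$$
We may assume $x\ge\log K$, since otherwise the theorem is trivial. By Markov's inequality,
$$P\big(F(\hat h_\lambda)>m/8+\chi x\big)\le e^{-\chi(x-\log K)}\le Ke^{-x}.$$
Outside this event, (A.3) yields
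$$n\lambda(1-1.15\lambda)\Delta(\hat h_\lambda)\le(1+5\lambda)(m/8+x).$$
Finally, $(1+5\lambda)/(1-1.15\lambda)\le1+9\lambda$ for $\lambda\le1/4$. ∎

### Proof of Theorem 3

Let $\rho=\min(1,\sqrt{2ax/(nC^*)})$. For a threshold rule, let $\ell^1$ and $\ell^0$ be the false negative and false positive parts of its loss. Each process
$$\exp\{nP(1-e^{-\rho\ell^i/a})-\rho N\ell^i/a\},\qquad i=0,1,$$
is a mean-one martingale as the threshold moves in the direction that increases $\ell^i$. The two processes use different classes, so they are independent. By Ville's inequality, the sum of the suprema of their logarithms exceeds $x$ with probability at most $(1+x)e^{-x}$.

We have $1-e^{-y}\ge(1-\rho/2)y$ on $[0,\rho]$. On the event $M\le n$, which is independent of the sample, $N\ell_h\le n\widehat C(h)$. Hence, with probability at least $1-2(1+x)e^{-x}$,
$$(1-\rho/2)\,C(h)\le\widehat C(h)+\frac{ax}{\rho n}\tag{A.4}$$
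for all threshold rules. By linearity, (A.4) then holds for all nondecreasing rules.

If $\rho=1$, (4) is immediate. Otherwise, (A.4) for the THORS rule gives $C^*\le\widehat C^*+\sqrt{2aC^*x/n}$, which implies (4).

Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) gives, with probability at least $1-e^{-x}$,
$$\widehat C^*\le\widehat C(h^*)\le C^*+\sqrt{2C^*x/n}+\frac x{3n}\le\Big(\sqrt{C^*}+\sqrt{\frac x{2n}}\Big)^2.$$
Put $y=\sqrt{nC^*/(8x)}$. On these two events, the integer $k$ of Algorithm 1 lies in $[y+3.5,\,y+5.25]$.

This fixed interval contains at most two integers. For each of them, $\lambda=1/k\le1/4$ and $m=8xy^2/k^2\le8x$. Apply Theorem 2 to both. Outside a further event of probability at most $60\sqrt x\,e^{-x}$,
$$\Delta(\hat h)\le\frac xn\Big(1+\frac9k\Big)\Big(\frac{y^2}k+k\Big).$$
Whenever $0\le k-y\le9$, writing $t=y/k$ gives
$$\Big(1+\frac9k\Big)\Big(\frac{y^2}k+k\Big)=2y+(k-y)(1-t)+9+9t^2\le2y+18.\tag{A.5}$$
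This proves (2).

Finally, (A.4) and the choice of $\rho$ give
$$C(h)-\widehat C(h)\le\sqrt{2aC^*x/n}+ax/n+\tfrac12\rho\,\Delta(h).$$
If $h$ satisfies (2), or even the weaker bound (5), the last term is at most $10x/n$. This proves (3). Adding the three failure probabilities completes the proof. ∎

### Proof of Theorem 4

For a threshold rule $h$ we have $q=1_I$, where $I$ is an interval with one endpoint at $t^*$. Let $0<\lambda\le1/4$ and $m=n\lambda^2C^*$, and take
$$u_h=-\lambda\xi1_I,\qquad\phi(h)=\tfrac12n\lambda^2[V(I)-2\Delta(I)].$$
Lemma 2 applies to $\hat h_0$ because $\widehat C(\hat h_0)\le\widehat C(h^*)$. From $e^u-1\le u+u^2/2+u_+^3/5$ we obtain
$$F(h)\ge n\lambda(1-\lambda)\Delta(h)-\lambda m/5.$$

On each side, choose $J$ with $V(J)=C_{\rm side}$ as in Step 3. By (A.1),
$$V(I)-2\Delta(I)\le C_{\rm side}-V(I\triangle J)$$
for $I$ on that side. Repeat the argument of Step 3 with $j=\tau(-\lambda\xi)$ and $\sigma=1$. The expected supremum over that side is at most $n\lambda^2C_{\rm side}/2+3\chi/2$.

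Both suprema are nonnegative, so their maximum is at most their sum. Thus
$$\log Ee^{F(\hat h_0)}\le m/2+\chi\log(2e^3).$$
As in Step 4, with probability at least $1-41e^{-x}$,
$$\Delta(\hat h_0)\le(1+9\lambda)\Big[\frac{\lambda C^*}2+\frac x{\lambda n}\Big].$$
Take $y=\sqrt{nC^*/(2x)}$ and $1/\lambda=y+4$. Then (A.5) gives (5). Inequalities (3) and (4) follow from (A.4) as before. ∎

### Proof of Theorem 5

(a) Give mass $p_1$ to class 1 and mass $p_0$ to class 0, both with scores uniform on $[0,1]$. Give the remaining mass to class 0, with scores uniform on $[-2,-1]$. Define $Q$ and $P_\pm$ by
$$Q:\ (p_1,p_0)=\Big(\frac ra,\frac rb\Big),\qquad P_\pm:\ (p_1,p_0)=\Big(\frac ra\pm D,\ \frac rb\mp D\Big).$$
These are probability distributions because $D<r\le ab$. Under each of them, $C^*=\min(ap_1,bp_0)\le r$.

With $\bar h=\int_0^1h$, every rule satisfies
$$C(h)\ge ap_1(1-\bar h)+bp_0\bar h.\tag{A.6}$$
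So its excess cost is at least $D(1-\bar h)$ under $P_+$, and at least $D\bar h$ under $P_-$.

Under $Q^n$, one of the events $\{\bar h\le1/2\}$ and $\{\bar h\ge1/2\}$ has probability at least $1/2$. Call it $\mathcal E$, and take $P=P_+$ in the first case and $P=P_-$ in the second. On $\mathcal E$, the excess cost under $P$ is at least $D/2$.

The function $f=dP/dQ-1$ satisfies $Qf=0$, $|f|\le D/r$ and $Qf^2=D^2/r$. By the definition of $D$,
$$\frac{nD^2}{r(1-D/r)^2}=\zeta^2.$$
Let $L=\log(dQ^n/dP^n)$. The bounds
$$f-\log(1+f)\le\frac{f^2}{2(1-D/r)},\qquad|\log(1+f)|\le\frac{|f|}{1-D/r}$$
give $E_QL\le\zeta^2/2$ and $\operatorname{Var}_QL\le\zeta^2$.

Since $Q^n(\mathcal E)\ge1/2$, the Cauchy–Schwarz inequality for $\operatorname{Cov}_Q(L,1_{\mathcal E})$ gives $E_Q[L\mid\mathcal E]\le\zeta^2/2+\zeta$. By Jensen's inequality,
$$P^n(\mathcal E)=E_Q[1_{\mathcal E}e^{-L}]\ge\tfrac12e^{-\zeta^2/2-\zeta}=\sqrt e\,\delta>\delta .$$

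(b) Spread the mass $p_1$ uniformly over $[0,1/2]$ and the mass $p_0$ over $[1/2,1]$ instead. For a threshold rule, (A.6) now holds with $\bar h=h(1/2)\in\{0,1\}$. The same argument gives excess cost at least $D$ on $\mathcal E$.

(c) Start from the distribution $Q$ of part (a), and put $\epsilon=t\sqrt{r/n}$. Move mass $\epsilon/a$ from the part on $[-2,-1]$ to class 1, with scores uniform on $[-1,0]$. This is possible for large $n$. The cut $-1$ is optimal, with cost $r$, and every cut in $[0,1]$ has cost $r+\epsilon$.

Up to a positive factor, the validation cost of a cut $c\in[0,1]$ minus that of the cut $-1$ is
$$\frac1{\sqrt{nr}}\sum_iw_i1\{-1<T_i\le c\}.$$
By Donsker's theorem this process converges to $t+W(c)$, where $W$ is a standard Brownian motion. By the reflection principle, its minimum is negative with probability tending to $2(1-\Phi(t))$. No negative cut has smaller validation cost than the cut $-1$. So on this event THORS selects a cut in $[0,1]$. ∎

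### Proof of Theorem 6

Below, $c$ denotes a universal constant that may change from line to line. The maximizer $p$ exists because $\mathcal H$ has finitely many patterns on the sample, and $\tilde h$ takes values in $[0,1]$.

Fix any $h^*\in\mathcal H$ and put $C'=C(h^*)$. Use $u_h$ from (A.2), with $\phi=0$. As in Step 2, Lemma 2 applies to $p$, with rational convex combinations as the countable subclass.

To bound the expected supremum, compare $N$ with an independent copy $N'$. The difference $N-N'$ is a sum of a Poisson$(2n)$ number of observations carrying independent random signs $\epsilon_i$. By Lemma 3, $\tau(u_h(Z_i))$ is a $2\lambda$-Lipschitz function of $h(T_i)$. We use two standard facts.

- For $L$-Lipschitz functions $g_i$, $\ E\sup_h\sum_i\epsilon_ig_i(h(T_i))\le L\,E\sup_h\sum_i\epsilon_ih(T_i)$ (Meir and Zhang, 2003).
- On any $l$ points, $E\sup_h\sum_{i\le l}\epsilon_ih(T_i)\le c\sqrt{dl}$ for a class of VC dimension $d$, and hence for its convex hull (Devroye and Lugosi, 2001, Chapters 3 and 4).

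They give
$$E\sup_h(N-nP)\tau(u_h)\le E\sup_h(N-N')\tau(u_h)\le c\lambda\sqrt{dn}.$$

Put $B=x/(\lambda n)+c\sqrt{d/n}$. For the rule $p$ we have $q(1-q)=p(1-p)$ and $|\xi|q\le\ell_p+\ell_{h^*}$. Markov's inequality and Lemma 3 show that, with probability at least $1-2e^{-x}$,
$$C(p)-C'\le\tfrac\lambda2P[w^2p(1-p)]+0.6\lambda^2(C(p)+C')+B.$$

By definition, $C(\tilde h)=C(p)-\frac\lambda2P[w\,p(1-p)(p-b)]$. Also
$$w^2-w(p-b)=w(Y-p)=\ell_p.$$
Since $p(1-p)\le1/4$, it follows that
$$C(\tilde h)-C'\le\tfrac\lambda8C(p)+0.6\lambda^2(C(p)+C')+B.$$
Moreover $|\ell_{\tilde h}-\ell_p|\le\lambda\ell_p/2$, so $C(p)\le C(\tilde h)/(1-\lambda/2)$. Substituting and rearranging, with $\lambda\le1/4$, gives
$$C(\tilde h)-C'\le(1+c\lambda)(\lambda C'/8+B).$$

The rule $\tilde h$ does not depend on $h^*$, so we may let $C'\downarrow C^*\le r$. With $y=\sqrt{nr/(8x)}$ and $k=1/\lambda=y+4$,
$$(1+c\lambda)\Big(\frac{\lambda r}8+\frac x{\lambda n}\Big)=\frac xn\Big(1+\frac ck\Big)\Big(\frac{y^2}k+k\Big)\le\frac xn(2y+4+2c).$$
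This proves the upper bound.

For the lower bounds, place the masses $p_1,p_0$ from the proof of Theorem 5 at a point where the two classifiers disagree. Place the remaining mass at a point where they agree, with their common label. Then $C^*=\min(ap_1,bp_0)$, and (A.6) holds with $\bar h$ equal to the value of $h$ at the first point. The proofs of parts (a) and (b) apply unchanged. ∎
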